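\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Necessary and Sufficient Conditions for the Rate of Convergence of Augmented Lagrangian Methods in Semidefinite Nuclear Norm Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang and Wu showed that the augmented Lagrangian method for semidefinite nuclear norm composite problems contracts with ratio $O(1/c)$, where $c$ is the penalty parameter. They assumed constraint nondegeneracy and strong second-order sufficiency. We allow a proximal term of weight $\tau/c$ and determine exactly when this rate holds at a local minimizer. Two basic assumptions are shown to be necessary and sufficient, for $C^{1,1}$ data and an arbitrary closed convex outer function. Solutions and multipliers may be nonisolated, the augmented Lagrangian may have no local saddle point, and the KKT error bound may fail. The threshold for $\tau$ is the squared Lipschitz modulus of the multipliers along the solution set. At an isolated solution no proximal term is needed. Under nondegeneracy alone, we prove that one step reduces the error $\Delta$ to $O((\Delta/c)^{1/(s-1)})$ precisely when the objective has growth of order $s\ge2$ away from the solution set. For analytic data this covers every nondegenerate local minimizer.

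\medskip\noindent\textbf{Key words}: composite optimization, nuclear norm, semidefinite programming, augmented Lagrangian method, rate of convergence, nonisolated solutions.
\end{abstract}

\section{Introduction}

Nuclear norm terms and semidefinite constraints are the usual means of modelling low rank. Such models often have symmetries or redundant variables, so their minimizers need not be isolated. They are instances of
\[
\text{(COP)}\qquad \min\ f(x)+\theta(F(x))\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\in K .
\]
Here $x\in\R^n$, all spaces are Euclidean, $\theta$ is proper, lower semicontinuous and convex, and $K$ is a closed convex cone. The mappings $f,F,h,g$ have locally Lipschitz derivatives. Write $\iota$ for indicator functions and put
\[
G=(F,h,g),\qquad \Theta(Z,v,W)=\theta(Z)+\iota_{\{0\}}(v)+\iota_K(W),\qquad \varphi=f+\Theta\circ G .
\]
We collect all multipliers in one vector $y$ and set $L(x,y)=f(x)+\ip{y}{G(x)}$. The augmented Lagrangian is
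\begin{equation}\label{al}
\begin{aligned}
L_c(x,y)&=f(x)+\min_u\Big\{\Theta(G(x)+u)-\ip yu+\frac c2\|u\|^2\Big\}\\
&=\max_\eta\Big\{L(x,\eta)-\Theta^*(\eta)-\frac1{2c}\|\eta-y\|^2\Big\};
\end{aligned}
\end{equation}
see \cite[Section 11.K]{RW}. The maximum is attained at $y_c(x,y):=\prox_{c\Theta^*}(y+cG(x))$.

Let $\bar x$ be a local minimizer and $\B_\varepsilon(\bar x)$ a closed ball around it. An \emph{exact step} from $z=(x,y)$ is any $z^+=(x^+,y^+)$ with
\begin{equation}\label{step}
x^+\in\operatorname*{argmin}_{\xi\in\B_\varepsilon(\bar x)}\Psi(\xi),\qquad
\Psi(\xi):=L_c(\xi,y)+\frac{\tau}{2c}\|\xi-x\|^2,\qquad y^+=y_c(x^+,y).
\end{equation}
For $\tau=0$ this is the classical method of Hestenes \cite{He} and Powell \cite{Po}. For $\tau>0$ it is, up to scaling, Rockafellar's proximal method of multipliers \cite{R76}.

For nonlinear programming, the ratio $O(1/c)$ is classical \cite{Be}. Fern\'andez and Solodov \cite{FS} obtained linear convergence from the second-order sufficient condition (SOSC) alone, using Fischer's framework \cite{Fi}. That framework rests on a Lipschitzian error bound for the KKT system. Izmailov, Kurennoy and Solodov \cite{IKS} treated noncritical multipliers.

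For nonlinear semidefinite programming, Sun, Sun and Zhang \cite{SSZ} proved the ratio $O(1/c)$ under nondegeneracy and the strong SOSC. Zhang, Zhang and Wu \cite[Theorem 4.1]{ZZW} extended this to
\[
\text{(SDNOP)}\qquad \min\ f(x)+\|F(x)\|_*\quad\text{s.t.}\quad h(x)=0,\ \ g(x)\in\mathcal S^p_+ ,
\]
where $F(x)\in\mathcal S^q$, $h(x)\in\R^m$ and the data are $C^2$. For $\tau=0$, and on neighborhoods that depend on $c$, they obtained
\begin{equation}\label{old}
\|x^+-\bar x\|+\|y^+-\bar y\|\le\varrho\,\|y-\bar y\|/c .
\end{equation}
Later work weakened the hypotheses needed for linear convergence. Kanzow and Steck \cite{KS} use the SOSC with the strict Robinson condition. Rockafellar \cite{R23} and Wang et al.\ \cite{WDZZ} use strong variational sufficiency. Closest to this paper are Wang and Ding \cite{WD} and Hang and Sarabi \cite{HS}, who admit nonunique multipliers under the SOSC and a calmness condition. The proximal variant was studied in \cite{Pe,ZWZ}.

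Each of these second-order hypotheses makes the primal solution isolated. Nonisolated solutions are well understood for convex problems \cite{Lu,CST}. For convex conic programs, Ding, Lu and Yang \cite{DLY} showed that uniform quadratic growth of the primal and dual augmented Lagrangians is equivalent to the KKT error bound. Nonconvex analyses based on the Kurdyka--{\L}ojasiewicz inequality \cite{BST,BN} also admit nonisolated solutions, but do not give the ratio $O(1/c)$.

Our objective is to find the exact range of validity of \eqref{old}. Let $S$ be the set of pairs formed by a solution near $\bar x$ and one of its multipliers. For $s\ge2$ we study the estimates
\begin{equation}\label{est}
\|z^+-z\|\le\varrho\,\dist(z,S),\qquad
\dist(z^+,S)\le\varrho\Big(\frac{\dist(z,S)}{c}\Big)^{1/(s-1)}
\end{equation}
on neighborhoods independent of $c$. The case $s=2$ corresponds to \eqref{old}. We prove the following.
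\begin{itemize}
\item For $s=2$, \eqref{est} holds for all large $\tau$ if and only if two basic assumptions hold (Theorems \ref{th:suf} and \ref{th:nec}). No structure of $\theta$ or $K$ is needed. The threshold for $\tau$ is found exactly (Proposition \ref{pr:sharp}).
\item For nondegenerate (SDNOP) and every $s\ge2$, \eqref{est} holds for all large $\tau$ if and only if the objective has growth of order $s$ (Theorem \ref{th:main}). A degenerate case with nonunique multipliers is also covered.
\item At isolated solutions the classical method has the same ratio $O(1/c)$ (Corollary \ref{co:cl}). This contains \eqref{old}.
\end{itemize}
Examples \ref{ex1} and \ref{ex2} show that the ratio $O(1/c)$ requires neither a local saddle point nor the KKT error bound. Our proofs use neither. They compare upper and lower estimates of the value of the subproblem, in which the terms of order $1/c$ cancel.

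Section 2 develops the general theory. Section 3 collects variational properties of (SDNOP) and states our assumptions for it. Section 4 verifies the basic assumptions and gives the main theorem, and Section 5 concludes.

\section{General results on the rate of convergence}

Let $\Lambda(x)=\{y:\nabla_xL(x,y)=0,\ y\in\partial\Theta(G(x))\}$, a closed convex set. Throughout, $\bar x$ is a local minimizer with finite value $\bar\varphi$, $\bar y\in\Lambda(\bar x)$, and $\bar z=(\bar x,\bar y)$. Fix a closed ball $\B^0$ around $\bar x$ on which $\varphi\ge\bar\varphi$, and define the closed sets
\[
X=\{x\in\B^0:\varphi(x)=\bar\varphi\},\qquad S=\{(x,y):x\in X,\ y\in\Lambda(x)\}.
\]
The set of points of $X$ nearest to $x$ is denoted by $\Pi_X(x)$. Fix $\beta\ge2$ such that $\nabla_xL(\cdot,\eta)$ is $\beta$-Lipschitz on $\B^0$ whenever $\|\eta-\bar y\|\le1$.

The KKT residual and the Fenchel gap are
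\[
R(x,y)=\|\nabla_xL(x,y)\|+\|y-y_1(x,y)\|,\qquad
D(x,y)=\Theta(G(x))+\Theta^*(y)-\ip y{G(x)} .
\]
The function $R$ is locally Lipschitz and vanishes exactly when $y\in\Lambda(x)$. By \eqref{al}, $L_c(x,\cdot)$ is concave and $L_c(x,y)\le\varphi(x)$, with equality exactly when $y\in\partial\Theta(G(x))$. If $\eta=y_c(x,y)$, then the minimum in \eqref{al} is attained at $u=(y-\eta)/c$, and
\begin{equation}\label{basic}
\eta\in\partial\Theta(G(x)+u),\qquad \nabla_xL_c(x,y)=\nabla_xL(x,\eta),\qquad \|\eta-y_1(x,\eta)\|\le\|u\| .
\end{equation}
The last inequality holds because $\eta=\prox_{\Theta^*}(\eta+G(x)+u)$. Adding $\Theta(G(x))\ge\Theta(G(x)+u)-\ip\eta u$ and $\Theta^*(y)\ge\ip y{G(x)+u}-\Theta(G(x)+u)$ gives Carlier's inequality \cite{Ca}:
\begin{equation}\label{carlier}
D(x,y)\ge\|y_c(x,y)-y\|^2/c .
\end{equation}

The first basic assumption concerns growth away from $X$. It uses only the multipliers at the nearest solution.

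\medskip\noindent\textbf{Assumption B1$(s)$.} There are $r,\gamma,a>0$ such that, for all $x\in\B_r(\bar x)$, $x'\in\Pi_X(x)$, $y'\in\Lambda(x')\cap\B_r(\bar y)$ and all $u$,
\[
f(x)+\Theta(G(x)+u)\ge\bar\varphi+\ip{y'}u+\gamma d^s-a\|u\|(d+\|u\|),\qquad d:=\|x-x'\| .
\]

Let $c>2a$, let $y$ be arbitrary, and let $u$ be the minimizer in \eqref{al}. Then B1$(s)$ gives
\begin{equation}\label{low}
\begin{aligned}
L_c(x,y)-\bar\varphi&\ge\gamma d^s-(\|y-y'\|+ad)\|u\|+\frac{c-2a}2\|u\|^2\\
&\ge\gamma d^s-\frac{(\|y-y'\|+ad)^2}{2(c-2a)} .
\end{aligned}
\end{equation}

The second assumption is an error bound for the convex system that defines the multipliers. The primal variable is held at a solution.

\medskip\noindent\textbf{Assumption B2.} There is $\kappa>0$ such that $\dist(y,\Lambda(x'))\le\kappa R(x',y)$ for all $(x',y)$ near $\bar z$ with $x'\in X$.

\medskip
Let $\bar\ell$ be the infimum of the numbers $\ell\ge0$ for which
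\begin{equation}\label{lip}
\dist(\hat y,\Lambda(x'))\le\ell\|x'-\hat x\|\quad\text{for all $(\hat x,\hat y)\in S$ near $\bar z$ and $x'\in X$ near $\bar x$.}
\end{equation}
Under B2 it is finite, since $R$ is locally Lipschitz and $R(\hat x,\hat y)=0$. It is zero when $\bar x$ is isolated in $X$.

The letter $C$ denotes constants that do not depend on $c$ or on the points considered. They remain valid when the neighborhoods shrink. The next lemma gives an upper estimate that matches \eqref{low} to first order in $1/c$.

\begin{lemma}\label{le:up}
Let B2 hold. Let $c\ge1$, let $(x',y)$ be near $\bar z$ with $x'\in X$, and put $t=\dist(y,\Lambda(x'))$. Then there is $\xi$ such that
\[
\|\xi\|\le C\frac tc,\qquad L_c(x'+\xi,y)\le\bar\varphi-\frac{t^2}{2c}+C\frac{t^2}{c^2}.
\]
\end{lemma}

\begin{proof}
By B2, $t\to0$ as $(x',y)\to\bar z$. Let $\eta$ minimize the strongly convex function
\[
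D(x',\cdot)+\tfrac12\|\nabla_xL(x',\cdot)\|^2+\tfrac1{2c}\|\cdot-y\|^2 .
\]
Put $t'=\|\eta-y\|$ and $\xi=-\nabla_xL(x',\eta)$. At the projection of $y$ onto $\Lambda(x')$ this function equals $t^2/(2c)$. Hence $t'\le t$, and B2 applies at $(x',\eta)$. It gives $t-t'\le\dist(\eta,\Lambda(x'))\le\kappa R(x',\eta)$. By \eqref{carlier} with parameter $1$,
\[
\tfrac13R(x',\eta)^2\le D(x',\eta)+\tfrac12\|\xi\|^2\le\frac{t^2-t'^2}{2c}\le\frac{\kappa t}{c}R(x',\eta).
\]
Therefore
\begin{equation}\label{xi}
\|\xi\|\le R(x',\eta)\le\frac{3\kappa t}{c},\qquad \frac{t^2-t'^2}{2c}\le\frac{3\kappa^2t^2}{c^2}.
\end{equation}

The optimality condition for $\eta$ says that $\eta\in\partial\Theta(w)$ for $w=G(x')+G'(x')\xi+(y-\eta)/c$. Thus $\Theta(w)\le\Theta(G(x'))+\ip\eta{w-G(x')}$. Take $u=w-G(x'+\xi)$ in \eqref{al} and complete the square:
\[
\begin{aligned}
L_c(x'+\xi,y)\le{}&\bar\varphi+L(x'+\xi,\eta)-L(x',\eta)-\frac{t'^2}{2c}\\
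&+\frac c2\|G(x'+\xi)-G(x')-G'(x')\xi\|^2 .
\end{aligned}
\]
The right side is at most $\bar\varphi-t'^2/(2c)+C\|\xi\|^2+Cc\|\xi\|^4$. Now apply \eqref{xi}.
\end{proof}

We also admit inexact steps. Given $\sigma\ge0$, put $e=\sigma R(z)/c$. A \emph{$\sigma$-step} consists of $y^+=y_c(x^+,y)$ and a point $x^+\in\B_\varepsilon(\bar x)$ such that
\[
\Psi(x^+)\le\min_{\B_\varepsilon(\bar x)}\Psi+e^2,\qquad\text{and}\qquad \|\nabla\Psi(x^+)\|\le e\ \text{ if $x^+$ is interior to the ball.}
\]
The $0$-steps are the exact steps, and they always exist. We say that \emph{property $\mathrm E_s(\tau)$} holds if there are $\varepsilon,\delta,\bar c,\varrho>0$ such that \eqref{est} holds for all $c\ge\bar c$, all $z\in\B_\delta(\bar z)$ and all exact steps from $z$.

\begin{theorem}\label{th:suf}
Let B1$(s)$ and B2 hold. Put $\bar\tau=\bar\ell^{\,2}$ if $s=2$ and $\bar\tau=(2\bar\ell+a)^2$ if $s>2$. For every $\tau>\bar\tau$ and $\sigma\ge0$ there are $\varepsilon,\delta,\bar c,\varrho>0$ such that \eqref{est} holds for all $c\ge\bar c$, all $z\in\B_\delta(\bar z)$ and all $\sigma$-steps from $z$. In particular, $\mathrm E_s(\tau)$ holds.
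\end{theorem}

\begin{proof}
Choose $\ell>\bar\ell$ so that $\ell_0^2<\tau$, where $\ell_0=\ell$ if $s=2$ and $\ell_0=2\ell+a$ otherwise. Let $c\ge\max\{1,4a\}$ and $2\delta\le\varepsilon\le1$. Let $(\hat x,\hat y)$ be a point of $S$ nearest to $z$, and let $x'\in\Pi_X(x^+)$. Put
\[
\Delta=\dist(z,S),\qquad \zeta=\|x^+-x\|,\qquad d=\|x^+-x'\|,\qquad t=\dist(y,\Lambda(x')).
\]
For small $\varepsilon$, \eqref{lip} applies, and we have
\begin{equation}\label{t}
e\le C\Delta/c,\qquad d\le\zeta+\Delta,\qquad t\le\Delta+\ell(d+\zeta+\Delta).
\end{equation}
In particular $t\le C\varepsilon$. Fix $\varepsilon$ so small that \eqref{low} applies at $x^+$, with $y'$ the projection of $y$ onto $\Lambda(x')$. Then
\begin{equation}\label{lowpsi}
\Psi(x^+)\ge\bar\varphi+\gamma d^s-\frac{(t+ad)^2}{2(c-2a)}+\frac{\tau}{2c}\zeta^2 .
\end{equation}

\emph{Step 1: the primal step.} Since $L_c(\hat x,y)\le\bar\varphi$,
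\begin{equation}\label{uppsi}
L_c(x^+,y)\le\Psi(x^+)\le\Psi(\hat x)+e^2\le\bar\varphi+C\Delta^2/c .
\end{equation}
Together with \eqref{lowpsi}, this yields
\[
2c\gamma d^s+\tau\zeta^2\le\frac{c}{c-2a}(t+ad)^2+C\Delta^2 .
\]
Fix $\tau'\in(\ell_0^2,\tau)$. If $s>2$, then \eqref{t} gives $t+ad\le\ell_0\zeta+C\Delta$. By Young's inequality, the right side is at most $\tau'\zeta^2+C\Delta^2$ for large $c$. If $s=2$, then $t+ad\le\ell_0\zeta+C(\Delta+d)$. This produces an additional term $Cd^2$, which $2c\gamma d^2$ absorbs for large $c$. In both cases $\zeta\le C\Delta$, and \eqref{t} gives
\begin{equation}\label{all}
\zeta+d+t\le C\Delta .
\end{equation}

\emph{Step 2: the primal error.} Take $\xi$ from Lemma \ref{le:up}. By \eqref{all}, both $x^+$ and $x'+\xi$ are interior to $\B_\varepsilon(\bar x)$ once $\delta$ is small. The inequality $\Psi(x^+)\le\Psi(x'+\xi)+e^2$ and \eqref{lowpsi} give
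\[
\gamma d^s\le\Big[\frac{(t+ad)^2}{2(c-2a)}-\frac{t^2}{2c}\Big]+\frac\tau{2c}\Big[(\zeta+d+\|\xi\|)^2-\zeta^2\Big]+C\frac{\Delta^2}{c^2}.
\]
The first bracket equals $\frac{ad(2t+ad)}{2(c-2a)}+\frac{at^2}{c(c-2a)}$. Using \eqref{all} and $\|\xi\|\le C\Delta/c$, we obtain
\[
\gamma d^s\le C\frac\Delta c\Big(d+\frac\Delta c\Big).
\]
Thus $d\le\Delta/c$ or $d^{s-1}\le C\Delta/c$. As $\Delta/c\le1$, in either case $d\le C(\Delta/c)^{1/(s-1)}$.

\emph{Step 3: the multiplier.} Let $u=(y-y^+)/c$. The first line of \eqref{low}, with \eqref{uppsi} and \eqref{all}, gives
\[
\frac c4\|u\|^2\le C\Delta\|u\|+C\frac{\Delta^2}c .
\]
Hence $\|y^+-y\|=c\|u\|\le C\Delta$, which completes the first estimate in \eqref{est}. By \eqref{basic}, $R(z^+)\le e+\tau\zeta/c+\|u\|\le C\Delta/c$. For small $\delta$, B2 applies at $(x',y^+)$, and
\[
\dist(z^+,S)\le d+\kappa R(x',y^+)\le C(d+\Delta/c).
\]
Step 2 now gives the second estimate.
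\end{proof}

\begin{corollary}\label{co:seq}
In the setting of Theorem \ref{th:suf}, let $z^0$ be close enough to $\bar z$, and let $z^{k+1}$ be a $\sigma$-step from $z^k$ with parameter $c_k$.
\begin{itemize}
\item[(i)] If $s=2$ and $c_k\ge\max\{\bar c,2\varrho\}$, then $z^k\to z^\infty\in S$ and
\[
\|z^{k+1}-z^\infty\|\le\frac{2\varrho^2}{c_k}\|z^k-z^\infty\| .
\]
\item[(ii)] If $s>2$ and $c_k=c_0\chi^k$, with $\chi>1$ and $c_0$ large, then $z^k\to z^\infty\in S$ and $\|z^k-z^\infty\|=O(c_k^{-1/(s-2)})$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $\Delta_k=\dist(z^k,S)$. In (i), $\Delta_{k+1}\le\Delta_k/2$ as long as the iterates lie in $\B_\delta(\bar z)$. Their path then has length at most $2\varrho\Delta_0$, so by induction they never leave the ball. They converge to some $z^\infty\in S$, and $\|z^{k+1}-z^\infty\|\le2\varrho\Delta_{k+1}\le2\varrho^2\Delta_k/c_k$. Finally $\Delta_k\le\|z^k-z^\infty\|$.

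In (ii) the path has length at most $\varrho\Delta_0+\varrho^2\sum_kc_k^{-1/(s-1)}$, which is small, so the same induction applies. The numbers $b_k=\Delta_kc_k^{1/(s-2)}$ satisfy $b_{k+1}\le\varrho\chi^{1/(s-2)}b_k^{1/(s-1)}$ and are therefore bounded. Summing the step lengths gives the claim.
\end{proof}

When the solution set is compact and the multipliers do not vary along it, the proximal term can be dropped. This includes every isolated solution.

\begin{corollary}\label{co:cl}
Let $X$ be a compact set on which $\varphi=\bar\varphi$, with $\varphi>\bar\varphi$ on the rest of a neighborhood of $X$. Suppose that $\Lambda(x')=\Lambda\ni\bar y$ for all $x'\in X$, and that B1$(2)$ and B2 hold at each $(x',\bar y)$. Then there are $\varepsilon,\delta,\bar c,\varrho>0$ with the following property. If $c\ge\bar c$, $y\in\B_\delta(\bar y)$, $x^+$ minimizes $L_c(\cdot,y)$ over $\{\dist(\cdot,X)\le\varepsilon\}$, and $y^+=y_c(x^+,y)$, then
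\[
\|y^+-y\|\le\varrho\,\dist(y,\Lambda),\qquad \dist(x^+,X)+\dist(y^+,\Lambda)\le\frac\varrho c\,\dist(y,\Lambda).
\]
\end{corollary}

\begin{proof}
By a finite covering, B1$(2)$, B2 and Lemma \ref{le:up} hold along $X$ with common constants. Put $t=\dist(y,\Lambda)$ and $d=\dist(x^+,X)$. Since $L_c(x^+,y)\le\bar\varphi$, \eqref{low} gives $2\gamma(c-2a)d^2\le(t+ad)^2$. So $d\le t$ for large $c$. Steps 2 and 3 above now apply with $\tau=e=0$ and $\Delta=t$.
\end{proof}

We turn to necessity. Statement (c) below asks only for a fixed ratio, on neighborhoods that may depend on $c$. It already forces the ratio $O(1/c)$ on uniform neighborhoods.

\begin{theorem}\label{th:nec}
The following statements are equivalent.
\begin{itemize}
\item[(a)] B1$(2)$ and B2 hold.
\item[(b)] $\mathrm E_2(\tau)$ holds for all sufficiently large $\tau$.
\item[(c)] For all sufficiently large $\tau$, and all $c$ above a threshold depending on $\tau$, there are $\varepsilon,\delta,\varrho>0$ such that each $z\in\B_\delta(\bar z)$ has an exact step with
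\[
\|z^+-z\|\le\varrho\,\dist(z,S),\qquad \dist(z^+,S)\le\tfrac12\dist(z,S).
\]
\end{itemize}
Moreover, if $s>2$ and $\mathrm E_s(\tau)$ holds for all sufficiently large $\tau$, then B1$(s)$ holds.
\end{theorem}

\begin{proof}
Theorem \ref{th:suf} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). Fix $\tau_1\ge1$ and $c$ such that (c) applies to both parameter pairs $(\tau_1,c/2)$ and $(100\tau_1,c)$.

For the first pair, the step from a point $(\hat x,\hat y)\in S$ near $\bar z$ has length zero. Hence $L_{c/2}(\xi,\hat y)\ge\bar\varphi-\tau_1\|\xi-\hat x\|^2/c$ for $\xi$ near $\bar x$. Since $\frac c4\|u\|^2-\ip{y-\hat y}u\ge-\|y-\hat y\|^2/c$, formula \eqref{al} gives
\begin{equation}\label{fix}
L_c(\xi,y)\ge\bar\varphi-\frac{\tau_1}c\|\xi-\hat x\|^2-\frac1c\|y-\hat y\|^2\qquad\text{for all }y .
\end{equation}
From now on, $z^+$ and $\varrho$ are those supplied by (c) for the second pair, and $\zeta$ is the length of the primal step. If $z$ is close enough to $\bar z$, then \eqref{fix} applies at $\xi=x^+$.

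\emph{Step 1: B1$(2)$.} Let $x,x',y',d$ be as in B1, and take $z=(x,y')$. Then $\dist(z,S)=d$, so $\dist(x^+,X)\le d/2$. It follows that $\zeta\ge d/2$ and $\|x^+-x'\|\le3\zeta$. By \eqref{fix},
\begin{equation}\label{grow}
L_c(x,y')=\Psi(x)\ge\Psi(x^+)\ge\bar\varphi+(50-9)\frac{\tau_1\zeta^2}c\ge\bar\varphi+\frac{d^2}c .
\end{equation}
This gives B1$(2)$ with $\gamma=1/c$ and $a=c/2$.

\emph{Step 2: the step length bounds the distance to $\Lambda(x')$.} Let $z=(x',y)$ with $x'\in X$, and put $\Delta=\dist(z,S)$. We have $\Psi(x^+)\le\Psi(x')\le\bar\varphi$. Applying \eqref{fix} at a point of $S$ nearest to $z$ gives
\[
50\zeta^2\le(\zeta+\Delta)^2+\Delta^2\le2\zeta^2+3\Delta^2 ,
\]
so $\zeta\le\Delta/4$. Consequently $\dist((x',y^+),S)\le\frac34\Delta$, while $\|y^+-y\|\le\varrho\Delta$.

Repeat the step from $(x',y^+)$, always resetting the primal point to $x'$, in the manner of the Lyusternik--Graves iteration. The multipliers travel a distance of at most $4\varrho\Delta$. For $z$ near $\bar z$ they therefore stay in the region where the argument is valid, and they converge to a point of $\Lambda(x')$. Since $\Delta\le\|z^+-z\|+\Delta/2$, we conclude that
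\begin{equation}\label{len}
\dist(y,\Lambda(x'))\le4\varrho\Delta\le8\varrho\|z^+-z\| .
\end{equation}

\emph{Step 3: B2.} Suppose B2 fails. Then there is a sequence of points $(x',y)\to\bar z$, whose index we omit, such that $x'\in X$, $t=\dist(y,\Lambda(x'))>0$ and $R(x',y)=o(t)$. By \eqref{len}, $t\to0$. Replace $y$ by $y_1(x',y)$, which moves it by $o(t)$. Then
\[
\nabla_xL(x',y)=o(t),\qquad y\in\partial\Theta(G(x')+u)\ \text{ with }\ u=o(t).
\]
Let $y'$ be the projection of $y$ onto $\Lambda(x')$. Then
\[
D(x',y)=\Theta(G(x'))-\Theta(G(x')+u)+\ip yu\le\ip{y-y'}u=o(t^2).
\]
Taking $\eta=y$ in \eqref{al}, we get, for $\xi\in\B^0$,
\begin{equation}\label{crude}
L_c(\xi,y)\ge\bar\varphi-o(t^2)-o(t)\|\xi-x'\|-\tfrac\beta2\|\xi-x'\|^2 .
\end{equation}

Fix $\alpha\in(0,1]$ with $\alpha\beta\le1/c$, and put $y_\alpha=y'+\alpha(y-y')$. By convexity of $\Lambda(x')$, $\dist(y_\alpha,\Lambda(x'))=\alpha t$. Consider the step from $(x',y_\alpha)$. Use the concavity of $L_c(x^+,\cdot)$, with \eqref{fix} at $y'$ and \eqref{crude} at $y$. This gives
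\[
0\ge\Psi(x^+)-\bar\varphi\ge(49\tau_1-1)\zeta^2/c-o(t)\zeta-o(t^2),
\]
so $\zeta=o(t)$. Also $D(x',y_\alpha)\le\alpha D(x',y)$ by convexity. Hence, by \eqref{carlier},
\[
\|y^+-y_\alpha\|\le c\|G(x^+)-G(x')\|+\sqrt{cD(x',y_\alpha)}=o(t).
\]
Now \eqref{len} gives $\alpha t=o(t)$, a contradiction. This proves (a).

\emph{Step 4: the case $s>2$.} Here the neighborhoods and $\varrho$ do not depend on $c$, and \eqref{fix} holds for all $c$ above some $\bar c$. We take $\bar c$ large enough to serve for $\mathrm E_s(100\tau_1)$ too. Let $x,x',y',d,u$ be as in B1, and put
\[
A=f(x)+\Theta(G(x)+u)-\bar\varphi-\ip{y'}u .
\]
If $d=0$, then $A\ge0$. So let $0<d\le1$, and set $M=\max\{\bar c,(2\varrho)^{s-1}\}$ and $c_d=Md^{2-s}$. For $c=c_d$, \eqref{est} gives $\dist(x^+,X)\le d/2$ in Step 1, so \eqref{grow} holds.

If $\|u\|\le d/c_d$, it follows that $A\ge d^s/M-d\|u\|/2$. Otherwise $d^s/M\le d\|u\|$, and \eqref{fix} with $c=\bar c+d/\|u\|$ gives
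\[
A\ge-\tfrac{\bar c}2\|u\|^2-(\tau_1+\tfrac12)d\|u\| .
\]
In both cases B1$(s)$ holds with $\gamma=1/M$ and $a=\bar c+\tau_1+2$.
\end{proof}

Neither the threshold $\bar\ell^{\,2}$ nor the order $1/c$ can be improved.

\begin{prop}\label{pr:sharp}
Let B2 hold.
\begin{itemize}
\item[(i)] Let $0\le\tau<\bar\ell^{\,2}$. For all large $c$ and all $\varepsilon>0$, there are points of $S$ arbitrarily close to $\bar z$ that every exact step moves. In particular, $\mathrm E_s(\tau)$ fails for every $s$.
\item[(ii)] Suppose that $\tau>0$, that $\mathrm E_2(\tau)$ holds, and that $\bar x$ is not an interior point of $X$. Then there are points $z\notin S$ arbitrarily close to $\bar z$ whose exact steps satisfy $\dist(z^+,S)\ge\dist(z,S)/(Cc)$ for all large $c$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Take $\ell\in(\sqrt\tau,\bar\ell)$. There are $(\hat x,\hat y)\in S$ and $x'\in X$, arbitrarily close to $\bar z$ and $\bar x$, with $t=\dist(\hat y,\Lambda(x'))>\ell\|x'-\hat x\|$. For $z=(\hat x,\hat y)$ and large $c$, Lemma \ref{le:up} gives
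\[
\Psi(x'+\xi)\le\bar\varphi-\frac{t^2}{2c}\Big[1-\frac Cc-\tau\Big(\frac1\ell+\frac Cc\Big)^2\Big]<\bar\varphi=\Psi(\hat x).
\]

(ii) Take $z=(x,y')$ with $x\notin X$, $x'\in\Pi_X(x)$ and $y'\in\Lambda(x')$. By B2, such points exist arbitrarily close to $\bar z$. As in Step 1 of the last proof, $\|x^+-x\|\ge\dist(z,S)/2$ for large $c$. Since $R$ is locally Lipschitz, $C\dist(z^+,S)\ge R(z^+)\ge\tau\|x^+-x\|/c$.
\end{proof}

\section{Variational analysis of (SDNOP)}

From now on we consider (SDNOP) with $C^2$ data, and we write $\bar w=G(\bar x)$.

\subsection{Local structure of the nuclear norm and of $\mathcal S^p_+$}

We use the standard reduction of \cite[Example 3.140]{BS}; see also \cite{Sh}. Let $\bar A$ be a symmetric matrix, and let the columns of $E$ be an orthonormal basis of its kernel. For $A$ near $\bar A$, group the eigenvalues of $A$ according to whether they are close to positive, zero or negative eigenvalues of $\bar A$. The corresponding spectral projectors $P_+(A)$, $P_0(A)$, $P_-(A)$ are analytic in $A$. Put
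\[
U(A)=P_0(A)E\,(E^TP_0(A)E)^{-1/2},\qquad T(A)=U(A)^TAU(A).
\]
The eigenvalues of $T(A)$ are the eigenvalues of $A$ close to zero. Moreover $T(\bar A)=0$ and $T'(\bar A)H=E^THE$.

Apply this construction at $F(\bar x)$ and at $g(\bar x)$. For $w=(Z,v,W)$ near $\bar w$, set
\[
\omega(w)=\operatorname{tr}\big[(P_+(Z)-P_-(Z))Z\big],\qquad \Xi(w)=(T(Z),v,T(W)).
\]
Let $\pi$ be the support function of $\Omega=\{(Y,\mu,\Gamma):\|Y\|_2\le1,\ \Gamma\preceq0\}$ in the range space of $\Xi$. Near $\bar w$ we then have
\begin{equation}\label{red}
\Theta=\omega+\pi\circ\Xi,\qquad \Xi(\bar w)=0,\qquad \Xi'(w)\text{ is onto}.
\end{equation}
The chain rule for regular subgradients $\hat\partial$ is exact when the inner mapping is $C^1$ with surjective derivative \cite[Exercise 10.7]{RW}. Thus
\begin{equation}\label{sub}
\partial\Theta(w)=\{\Upsilon(w,\nu):\nu\in\partial\pi(\Xi(w))\},\qquad \Upsilon(w,\nu):=\nabla\omega(w)+\Xi'(w)^*\nu .
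\end{equation}
Here $\partial\pi(\cdot)\subset\Omega=\partial\pi(0)$, and $\nu$ depends continuously on the pair $(w,\Upsilon(w,\nu))$. Write $\bar y=\Upsilon(\bar w,\bar\nu)$. With $b=\nabla(f+\omega\circ G)$ and $J=(\Xi\circ G)'$, we have
\begin{equation}\label{bJ}
\nabla_xL\big(x,\Upsilon(G(x),\nu)\big)=b(x)+J(x)^*\nu .
\end{equation}

\begin{lemma}\label{le:nu}
For $(x,y)$ near $\bar z$ there is $\nu$, tending to $\bar\nu$ as $(x,y)\to\bar z$, such that
\[
\|y-\Upsilon(G(x),\nu)\|+\|b(x)+J(x)^*\nu\|\le CR(x,y).
\]
\end{lemma}

\begin{proof}
Let $\tilde y=y_1(x,y)$ and $w=G(x)+y-\tilde y$. By \eqref{basic} and \eqref{sub}, $\tilde y=\Upsilon(w,\nu)$ for some $\nu$. Since $(w,\tilde y)\to(\bar w,\bar y)$, we have $\nu\to\bar\nu$. Also $\|w-G(x)\|=\|y-\tilde y\|\le R(x,y)$. This bounds the first term, and \eqref{bJ} then bounds the second.
\end{proof}

\subsection{Regularity and growth conditions for (SDNOP)}

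The first condition is constraint nondegeneracy.

\medskip\noindent\textbf{Assumption (A1).} $J(\bar x)$ is onto.

\medskip
Equivalently, $G'(\bar x)\R^n+\ker\Xi'(\bar w)$ is the whole space. By the formula for $T'(\bar A)$, this is Assumption (sdnop-A1) of \cite{ZZW}.

\medskip\noindent\textbf{Assumption (A2$_s$).} There is $\gamma_0>0$ such that $\varphi(x)\ge\bar\varphi+\gamma_0\dist(x,X)^s$ for all $x$ near $\bar x$.

\medskip
The strong SOSC of \cite{ZZW} implies (A2$_2$) with $\bar x$ isolated in $X$ \cite[Proposition 3.5]{ZZW}.

For degenerate problems we use two other conditions. Let $N_X(\bar x)$ be the limiting normal cone to $X$. Recall the second subderivative
\[
\mathrm d^2\Theta(\bar w|\bar y)(H)=\liminf_{t\downarrow0,\ H'\to H}\frac{\Theta(\bar w+tH')-\Theta(\bar w)-t\ip{\bar y}{H'}}{t^2/2}.
\]

\noindent\textbf{Assumption (A3).} The ranks of $F$ and $g$ are constant on $X$ near $\bar x$, and
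\[
\ip\xi{\nabla^2_{xx}L(\bar z)\xi}+\mathrm d^2\Theta(\bar w|\bar y)(G'(\bar x)\xi)>0\qquad\text{for all }\xi\in N_X(\bar x)\setminus\{0\}.
\]

\noindent\textbf{Assumption (A4).} Strict complementarity holds, that is, $\bar\nu\in\operatorname{int}\Omega$. For $x'\in X$ near $\bar x$, the set $\Lambda(x')$ is nonempty and the rank of $J(x')$ is constant.

\medskip
Testing curvature only in directions normal to the solution set is an idea of Bonnans and Ioffe \cite{BI}. When $\bar x$ is isolated in $X$, (A3) is the ordinary SOSC and (A4) is just strict complementarity. In that case B2 amounts to calmness of the multiplier mapping
\[
(v,u)\mapsto\{y:\nabla_xL(\bar x,y)=v,\ y\in\partial\Theta(\bar w+u)\},
\]
which is the kind of condition used in \cite{HS}.

\section{On the augmented Lagrangian method for (SDNOP)}

We first verify the basic assumptions under nondegeneracy. Ding \cite[Lemma 2.7]{Di} proved a related transfer of growth for Burer--Monteiro problems, where one multiplier serves all solutions.

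\begin{prop}\label{pr:nd}
Let (A1) hold. Then B2 holds, and for each $s\ge2$, B1$(s)$ is equivalent to (A2$_s$).
\end{prop}

\begin{proof}
Let $(x,y)$ be near $\bar z$ and $v\in\hat\partial\varphi(x)$. Since $J(x)$ is onto, the chain rule gives $v=b(x)+J(x)^*\nu'$ with $\nu'\in\partial\pi(\Xi(G(x)))$. The operators $J(x)^*$ are uniformly injective. So the vector $\nu$ of Lemma \ref{le:nu} satisfies $\|\nu-\nu'\|\le C(R(x,y)+\|v\|)$. Hence $\eta=\Upsilon(G(x),\nu')$ satisfies
\begin{equation}\label{M}
\eta\in\partial\Theta(G(x)),\qquad \nabla_xL(x,\eta)=v,\qquad \|\eta-y\|\le C(R(x,y)+\|v\|).
\end{equation}
Taking $x\in X$ and $v=0$ proves B2. In particular, each $x'\in X$ near $\bar x$ has a multiplier near $\bar y$. So B1$(s)$ with $u=0$ implies (A2$_s$).

Conversely, assume (A2$_s$), and let $x,x',y',d$ be as in B1 with $r$ small. Let $\tilde x$ minimize $\varphi+\frac\beta2\|\cdot-x\|^2$ over $\B^0$. Comparison with $x'$ shows that $\|\tilde x-x\|\le d$. Thus $\tilde x$ is interior to $\B^0$, and $v=\beta(x-\tilde x)\in\hat\partial\varphi(\tilde x)$. Moreover $R(\tilde x,y')\le Cd$.

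Applying \eqref{M} at $(\tilde x,y')$ yields $\eta$ with $\|\eta-y'\|\le ad$ for a constant $a$. For every $u$, the subgradient inequality for $\eta$ gives
\[
\begin{aligned}
f(x)+\Theta(G(x)+u)&\ge\varphi(\tilde x)+L(x,\eta)-L(\tilde x,\eta)+\ip\eta u\\
&\ge\bar\varphi+\gamma_0\dist(\tilde x,X)^s+\tfrac\beta2\|x-\tilde x\|^2+\ip{y'}u-ad\|u\| .
\end{aligned}
\]
One of $\dist(\tilde x,X)$ and $\|x-\tilde x\|$ is at least $d/2$. As $d\le1$ and $\beta\ge2$, B1$(s)$ follows with $\gamma=2^{-s}\min\{\gamma_0,1\}$.
\end{proof}

\begin{prop}\label{pr:deg}
Assumption (A3) implies B1$(2)$. Assumptions (A3) and (A4) together imply B2.
\end{prop}

\begin{proof}
The rank condition in (A3) means that $\Xi(G(x'))=0$ for $x'\in X$ near $\bar x$.

Suppose B1$(2)$ fails. Then there are $x_k\to\bar x$, $x_k'\in\Pi_X(x_k)$, multipliers $y_k\in\Lambda(x_k')$ tending to $\bar y$, and vectors $u_k$ such that
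\begin{equation}\label{contra}
\big[L(x_k,y_k)-L(x_k',y_k)\big]+\big[\Theta(w_k)-\Theta(w_k')-\ip{y_k}{w_k-w_k'}\big]+k\|u_k\|^2<\frac{t_k^2}k .
\end{equation}
Here $t_k=\|x_k-x_k'\|$, $w_k=G(x_k)+u_k$ and $w_k'=G(x_k')$. The first bracket is $O(t_k^2)$ and the second is nonnegative. Hence $t_k>0$ and $u_k=o(t_k)$. Along a subsequence, $(x_k-x_k')/t_k$ tends to a unit vector $\xi\in N_X(\bar x)$, and $(w_k-w_k')/t_k\to H:=G'(\bar x)\xi$.

Write $y_k=\Upsilon(w_k',\nu_k)$, where $\nu_k\in\Omega$ and $\nu_k\to\bar\nu$. Let $Q$ be the Hessian quadratic form of $\omega+\ip{\bar\nu}{\Xi}$ at $\bar w$. By \eqref{red} and Taylor's formula at $w_k'$, the second bracket in \eqref{contra} equals
\[
\tfrac12t_k^2Q(H)+o(t_k^2)+\epsilon_k,\qquad \epsilon_k:=\pi(\Xi(w_k))-\ip{\nu_k}{\Xi(w_k)}\ge0 .
\]
So \eqref{contra} gives $\epsilon_k=O(t_k^2)$ and
\[
\ip\xi{\nabla^2_{xx}L(\bar z)\xi}+Q(H)\le0 .
\]
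Since $\Xi(w_k)/t_k\to\Xi'(\bar w)H$ and $\epsilon_k/t_k\to0$, lower semicontinuity of $\pi$ gives $\pi(\Xi'(\bar w)H)=\ip{\bar\nu}{\Xi'(\bar w)H}$.

By the implicit function theorem, there is a curve $w(t)=\bar w+tH+o(t)$, $t\ge0$, with $\Xi(w(t))=t\,\Xi'(\bar w)H$. On this curve $\Theta=\omega+\ip{\bar\nu}\Xi$. Hence $\mathrm d^2\Theta(\bar w|\bar y)(H)\le Q(H)$, which contradicts (A3).

Now assume (A4) as well. For $x'\in X$ near $\bar x$, \eqref{sub} and \eqref{bJ} give
\[
\Lambda(x')=\{\Upsilon(G(x'),\nu'):\nu'\in\Omega,\ b(x')+J(x')^*\nu'=0\}.
\]
The linear equation is solvable because $\Lambda(x')\ne\emptyset$. The pseudoinverses of $J(x')^*$ are bounded because the rank is constant. So the equation has a solution $\nu'$ within $CR(x',y)$ of the vector $\nu$ of Lemma \ref{le:nu}. As $(x',y)\to\bar z$, this solution tends to $\bar\nu\in\operatorname{int}\Omega$, and so it eventually lies in $\Omega$. This proves B2.
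\end{proof}

We can now state the main result for (SDNOP).

\begin{theorem}\label{th:main}
Let $\bar x$ be a local minimizer of (SDNOP), not necessarily isolated, and let $\bar y\in\Lambda(\bar x)$.
\begin{itemize}
\item[(i)] Suppose (A1) holds, and let $s\ge2$. Then $\mathrm E_s(\tau)$ holds for all sufficiently large $\tau$ if and only if (A2$_s$) holds. In that case the method converges as in Corollary \ref{co:seq}. If $f,F,h,g$ are analytic, this is the case for some $s$.
\item[(ii)] Suppose that (A1) and (A2$_2$) hold, or that (A3) and B2 hold. The latter is true under (A3) and (A4). Then for every $\tau>\bar\ell^{\,2}$ and $\sigma\ge0$ there are $\varepsilon,\delta,\bar c,\varrho>0$ such that
\[
\|z^+-z\|\le\varrho\,\dist(z,S),\qquad \dist(z^+,S)\le\frac\varrho c\,\dist(z,S)
\]
for all $c\ge\bar c$, all $z\in\B_\delta(\bar z)$ and all $\sigma$-steps. For large $c$, iterates started near $\bar z$ converge to a point of $S$, Q-linearly with ratio at most $2\varrho^2/c$. The estimates fail for every $\tau<\bar\ell^{\,2}$.
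\item[(iii)] If in (ii) the point $\bar x$ is isolated in $X$, then every exact step with $\tau=0$ satisfies
\[
\|x^+-\bar x\|+\dist(y^+,\Lambda(\bar x))\le\frac\varrho c\,\dist(y,\Lambda(\bar x))
\]
for $c\ge\bar c$ and $y\in\B_\delta(\bar y)$, with $\varepsilon,\delta,\varrho$ independent of $c$.
\end{itemize}
\end{theorem}

\begin{proof}
The equivalence in (i) follows from Proposition \ref{pr:nd} and Theorems \ref{th:suf} and \ref{th:nec}. For analytic data, the feasible part of $\B^0$ is compact and subanalytic. On it, $\varphi-\bar\varphi$ and $\dist(\cdot,X)$ are continuous subanalytic functions with the same zeros. The {\L}ojasiewicz inequality \cite[Theorem 6.4]{BM} then bounds the first from below by a positive multiple of a power of the second. Increasing the exponent if necessary gives (A2$_s$) with $s\ge2$.

Under the hypotheses of (ii), Propositions \ref{pr:nd} and \ref{pr:deg} give B1$(2)$ and B2. So (ii) follows from Theorem \ref{th:suf}, Corollary \ref{co:seq} and Proposition \ref{pr:sharp}. Part (iii) is Corollary \ref{co:cl} with $X=\{\bar x\}$.
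\end{proof}

Under the hypotheses of \cite{ZZW}, part (iii) gives \eqref{old} on neighborhoods that no longer depend on $c$. The next two examples satisfy no SOSC.

\begin{example}[No saddle point]\label{ex1}
Minimize $\|x\|_*$ over $x\in\mathcal S^q$, $q\ge2$, subject to $\|x\|^2=1$ in the Frobenius norm. The solutions are the matrices $\pm vv^T$ with $\|v\|=1$. For feasible $x$, the squared distance to this set is $2(1-\|x\|_2)$, and
\[
\|x\|_*\ge1/\|x\|_2\ge1+(1-\|x\|_2).
\]
So (A2$_2$) holds. The map $J(\bar x)H=(E^THE,2\ip{\bar x}H)$ is onto, so (A1) holds. The multiplier at a solution $x'$ is $(x',-\frac12)$, and hence $\bar\ell=1$. The estimates of Theorem \ref{th:main}(ii) thus hold for $\tau>1$ and fail for $\tau<1$.

For a solution $x'\ne\bar x$ we have $\ip{\bar x}{x'}<1$, so $\bar y\notin\partial\Theta(G(x'))$. Therefore $L_c(x',\bar y)<L_c(\bar x,\bar y)$ for every $c$. No solution is a local saddle point of $L_c$, and none is a fixed point of the classical method.
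\end{example}

\begin{example}[No KKT error bound]\label{ex2}
Consider, at $\bar z=0$,
\[
\min\ f(x)=(x_1+x_2-x_3^2)^2+x_1x_2\quad\text{s.t.}\quad \begin{pmatrix}x_1&x_4\\x_4&x_2\end{pmatrix}\succeq0 .
\]
The constraint map is linear and onto, so (A1) holds. Let $x$ be feasible with, say, $x_1\ge x_2$. Then $x_2^2\le x_1x_2$ and $x_4^2\le x_1x_2$. The squared distance from $x$ to the solution $(x_3^2,0,x_3,0)$ is therefore at most $4f(x)$. So (A2$_2$) holds, and the method has ratio $O(1/c)$ for $\tau>\bar\ell^{\,2}$.

At a KKT point, stationarity and complementarity give
\[
0=x_1\partial_1f+x_2\partial_2f+x_4\partial_4f+\tfrac12x_3\partial_3f=2f(x),
\]
so $x_1x_2=0$. Now take $x=(\frac25t^2,\frac25t^2,t,0)$ and $y=0$. The distance from $(x,y)$ to the set of KKT points is at least $\frac25t^2$, whereas $R(x,y)=\frac45|t|^3$. The Lipschitzian error bound for the KKT system thus fails at $\bar z$, and no argument based on it can give the rate here.
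\end{example}

\section{Conclusions}

For the method \eqref{step} with large $\tau$, the ratio $O(1/c)$ at a local minimizer is equivalent to Assumptions B1$(2)$ and B2. The proximal weight required is determined by how fast the multipliers vary along the solution set. For nondegenerate (SDNOP), the order of growth alone determines the exponent in the estimate.

Some limits remain. As in \cite{ZZW}, the subproblem is minimized over a ball, here up to a tolerance; we do not treat arbitrary stationary points. Under our assumptions the subproblem may be nonconvex, so we do not claim the uniqueness and semismoothness of its solution that \cite{ZZW} obtains from the strong SOSC. For $s>2$ our convergence statement uses increasing penalties, and we have not determined the threshold for $\tau$. For $s=2$ the borderline case $\tau=\bar\ell^{\,2}>0$ is left open.

\begin{thebibliography}{99}\small
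\bibitem{Be} D. P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}, Academic Press, 1982.
\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988).
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence, \emph{Math. Oper. Res.} 43 (2018).
\bibitem{BI} J. F. Bonnans and A. D. Ioffe, Second-order sufficiency and quadratic growth for nonisolated minima, \emph{Math. Oper. Res.} 20 (1995).
\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.
\bibitem{BN} R. I. Bo\c{t} and D.-K. Nguyen, The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates, arXiv:1801.01994.
\bibitem{Ca} G. Carlier, Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport, \emph{SIAM J. Optim.} 33 (2023).
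\bibitem{CST} Y. Cui, D. Sun and K.-C. Toh, On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions, arXiv:1610.00875.
\bibitem{Di} L. Ding, Growth and error bounds for overparameterized Burer--Monteiro formulations of semidefinite programs, arXiv:2612.00572.
\bibitem{DLY} L. Ding, H. Lu and J. Yang, On the local linear convergence of operator splitting methods for conic programming, arXiv:2608.16054.
\bibitem{FS} D. Fern\'andez and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, \emph{SIAM J. Optim.} 22 (2012).
\bibitem{Fi} A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, \emph{Math. Program.} 94 (2002).
\bibitem{HS} N. T. V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv:2307.15627.
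\bibitem{He} M. R. Hestenes, Multiplier and gradient methods, \emph{J. Optim. Theory Appl.} 4 (1969).
\bibitem{IKS} A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption, \emph{Comput. Optim. Appl.} 60 (2015).
\bibitem{KS} C. Kanzow and D. Steck, Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization, \emph{Math. Program.} 177 (2019).
\bibitem{Lu} F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, \emph{SIAM J. Control Optim.} 22 (1984).
\bibitem{Pe} T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, \emph{Math. Oper. Res.} 27 (2002).
\bibitem{Po} M. J. D. Powell, A method for nonlinear constraints in minimization problems, in \emph{Optimization} (R. Fletcher, ed.), Academic Press, 1969.
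\bibitem{R76} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976).
\bibitem{R23} R. T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, \emph{Math. Program.} 199 (2023).
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Sh} A. Shapiro, On a class of nonsmooth composite functions, \emph{Math. Oper. Res.} 28 (2003).
\bibitem{SSZ} D. Sun, J. Sun and L. Zhang, The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming, \emph{Math. Program.} 114 (2008).
\bibitem{WD} S. Wang and C. Ding, Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming, arXiv:2110.10594.
\bibitem{WDZZ} S. Wang, C. Ding, Y. Zhang and X. Zhao, Strong variational sufficiency for nonlinear semidefinite programming and its implications, arXiv:2210.04448.
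\bibitem{ZZW} L. Zhang, Y. Zhang and J. Wu, The rate of convergence of the augmented Lagrangian method for a nonlinear semidefinite nuclear norm composite optimization problem, arXiv:1709.00559.
\bibitem{ZWZ} Y. Zhang, J. Wu and L. Zhang, The rate of convergence of proximal method of multipliers for nonlinear semidefinite programming, \emph{Optimization} 69 (2020).
\end{thebibliography}

\end{document}
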